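\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,natbib}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{exemp}{Example}[section]
\newenvironment{example}{\begin{exemp}\normalfont}{\end{exemp}}

\begin{document}

\title{\bf Proper posteriors for location-scale mixtures\\ from the area of a rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Although improper priors are usually unsuitable for mixture models,
\citet{klr} showed that the prior $1/\sigma$ on the overall mean and standard
deviation of a Gaussian mixture, completed by any independent proper prior on
the other parameters, gives a proper posterior from two observations onwards.
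We give a simpler proof, which does not evaluate the marginal likelihood. Once
the standardised observations are fixed, bounds on one observation and on one
spacing confine $(\mu,\log\sigma)$ to a sheared rectangle, whose area depends
on the bounds alone. Propriety for almost every sample follows at once, for
all sample sizes and all numbers of components. A change of units then covers
every pair of distinct observations. We also check that the exceptional
samples cannot be dispensed with.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Gaussian mixture with $k$ components has density
\begin{equation}\label{eq:mix}
\sum_{i=1}^k \frac{p_i}{\sigma_i}\,\phi\Big(\frac{x-\mu_i}{\sigma_i}\Big)\,,
\qquad p_i\ge0\,,\quad \sum_{i=1}^k p_i=1\,,
\end{equation}
where $\phi$ is the standard Normal density. Since a component may have
produced none of the observations, independent improper priors on the pairs
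$(\mu_i,\sigma_i)$ give an improper posterior when $k\ge2$. One remedy is to
link the components through a common location and scale.
\citet{mengersen:robert} and \citet{robert:titterington} took those of the
first component, while \citet{klr} took the mean $\mu$ and the standard
deviation $\sigma$ of the whole mixture. The main result of the latter paper,
its Theorem~1, is that the prior $\pi(\mu,\sigma)=1/\sigma$ then leads to a
proper posterior for $n\ge2$ observations. The proof expands the likelihood
of two observations into $k^2$ terms. Each term is reduced to a value of the
Normal distribution function by a Gaussian integration in $\mu$, the
substitution $\sigma=1/z$, and the completion of a square. Larger samples are
handled by updating the two-point posterior.

A shorter proof can be drawn from the literature on invariant Bayes factors.
For any location-scale family under the prior $1/\sigma$, two distinct
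observations have marginal density $1/(2|x_1-x_2|)$ \citep{bpv}.
\citet{tokdar:martin} extended this identity to higher dimensions and applied
it to Dirichlet process mixtures of Normals, and it applies equally to
\eqref{eq:mix}. The standard derivation maps $(\mu,\sigma)$ to
$((x_1-\mu)/\sigma,(x_2-\mu)/\sigma)$, shows that this map is a bijection onto
a half-plane, computes its Jacobian, and integrates by symmetry. Followed by
the same updating step, this is the simplest earlier route to the theorem that
we know of.

Both proofs establish that the marginal likelihood is finite by computing it
for $n=2$. Yet it is classical that the posterior is almost everywhere defined
as soon as the marginal measure of the data is sigma-finite
\citep{hartigan,taraldsen:lindqvist}. \citet{mccullagh:han}, for instance,
work with regions of finite marginal measure, which they obtain in the
Gaussian and Cauchy models from closed forms of the marginal density.

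In this paper, we find such regions without knowing the density. The argument
consists of one application of Tonelli's theorem and the lengths of two
intervals. It needs no expansion over components, no Gaussian integral and no
Jacobian, and it gives almost everywhere propriety for all $n\ge2$ without
passing through $n=2$. Behind it lies the invariance of the prior that also
explains the identity of \citet{bpv}, but neither that identity nor any result
of \citet{klr} is used. Our contribution is the proof, as the theorem and its
validity beyond the Gaussian case follow from the works just cited.
Section~\ref{sec:repar} sets out the model, states the results, and examines
the exceptional samples. Section~\ref{sec:con} concludes. Complete proofs are
given in the Supplementary Material at the end of the paper.

\section{The reparameterised mixture}\label{sec:repar}

\subsection{Location and scale of a mixture}

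Following \citet{klr}, write $\mu_i=\mu+\sigma\alpha_i$ and
$\sigma_i=\sigma\tau_i$, with $\sigma>0$ and $\tau_i>0$, and collect the
$p_i$'s, $\alpha_i$'s and $\tau_i$'s in a vector $\omega$. The density
\eqref{eq:mix} becomes
\begin{equation}\label{eq:ls}
f(x|\mu,\sigma,\omega)=\frac1\sigma\,g_\omega\Big(\frac{x-\mu}{\sigma}\Big)\,,
\qquad
g_\omega(z)=\sum_{i=1}^k\frac{p_i}{\tau_i}\,\phi\Big(\frac{z-\alpha_i}{\tau_i}\Big)\,.
\end{equation}
For $\mu$ and $\sigma^2$ to be the mean and variance of the mixture, one imposes
\begin{equation}\label{eq:con}
\sum_{i=1}^k p_i\alpha_i=0\,,\qquad \sum_{i=1}^k p_i(\alpha_i^2+\tau_i^2)=1\,.
\end{equation}
Our proof is valid with or without these constraints.

The prior is $\sigma^{-1}\dd\mu\,\dd\sigma\,\nu(\dd\omega)$, where $\nu$ is an
arbitrary probability measure. The marginal likelihood of a sample
$\bx=(x_1,\ldots,x_n)$ is
\begin{equation}\label{eq:marg}
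M_n(\bx)=\int_0^\infty\!\!\int_\BR\bigg\{\int\prod_{j=1}^n
f(x_j|\mu,\sigma,\omega)\,\nu(\dd\omega)\bigg\}\,\dd\mu\,\frac{\dd\sigma}{\sigma}\,.
\end{equation}
The integrand being positive, the posterior is proper exactly when
$M_n(\bx)<\infty$. Instead of evaluating $M_n$ at one sample, we integrate it
over a set of samples.

\begin{lemma}\label{lem:area}
For $n\ge2$ and $r>1$, let
$$A_r=\{\bx\in\BR^n:\ |x_1|\le r\,,\ \ 1/r\le|x_2-x_1|\le r\}\,.$$
Then $\int_{A_r}M_n(\bx)\,\dd\bx=4r\log r$.
\end{lemma}

The reason is that the prior is flat in $(\mu,\log\sigma)$. When
$x_j=\mu+\sigma z_j$ with $z_1\ne z_2$ fixed, the second condition leaves
$\log\sigma$ an interval of length $2\log r$, after which the first leaves
$\mu$ an interval of length $2r$. The $z_j$'s move these intervals without
altering their lengths, and so their distribution is irrelevant.

\subsection{Propriety of the posterior}

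As an integrable function is finite almost everywhere, the theorem of
\citet{klr} follows.

\begin{theorem}\label{th:proper}
Consider the Gaussian mixture \eqref{eq:ls} under the prior
$\pi(\mu,\sigma)=1/\sigma$. Assume that (a) the prior on $\omega$ is proper
and does not depend on $(\mu,\sigma)$, and (b) $n\ge2$. Then the posterior is
proper
\begin{enumerate}
\item[(i)] for Lebesgue almost every sample;
\item[(ii)] more precisely, for every pair $x_1\ne x_2$ when $n=2$, and for
every such pair and almost every $(x_3,\ldots,x_n)$ when $n\ge3$.
\end{enumerate}
\end{theorem}

The statement in \citet{klr} leaves the exceptional samples implicit. Their
proof divides by $|x_1-x_2|$ and concludes almost everywhere when $n\ge3$, so
(ii) is their result in its strongest proved form. Section~\ref{sec:exc} shows
that the statement would be false if read as applying to every sample.

The proof uses nothing about $\phi$ except that it is a positive density. It
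therefore also covers compound Gaussian components, the subject of Corollary~1
of \citet{klr}.

\begin{corollary}\label{cor:any}
Theorem~\ref{th:proper} remains true when $\phi$ is replaced in \eqref{eq:ls}
by any everywhere positive probability densities $\phi_1,\ldots,\phi_k$, one
for each component.
\end{corollary}

\subsection{Exceptional samples}\label{sec:exc}

This section delimits Theorem~\ref{th:proper} and plays no part in its proof.
First, a constant sample always gives an improper posterior, since setting
$u=(x-\mu)/\sigma$ in \eqref{eq:marg} yields
$$
M_n(x,\ldots,x)=\int\!\!\int_\BR g_\omega(u)^n\,\dd u\,\nu(\dd\omega)\,
\int_0^\infty\frac{\dd\sigma}{\sigma^n}=\infty\,.
$$
The condition $x_1\neq x_2$ is thus necessary when $n=2$. For larger samples,
even pairwise distinct observations may be exceptional.

\begin{example}\label{ex:three}
Take $n=k=3$ and $\bx=(-1,0,1)$. Define $\nu$ by drawing $t$ uniformly on
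$(0,1/2)$ and setting
$$
p_i=1/3\,,\qquad \tau_i=t\,,\qquad \alpha_i=c\,x_i\,,\qquad
c=\sqrt{3(1-t^2)/2}\in(1,2)\,.
$$
This prior is proper and satisfies \eqref{eq:con}. Given $t$, the region
$\{|\mu|\le t,\ |c\sigma-1|\le t\}$ has prior mass
$2t\log\{(1+t)/(1-t)\}\ge4t^2$. On this region, $1/4\le\sigma\le3/2$ and
$|x_i-\mu-\sigma\alpha_i|\le2t\le8\sigma t$. Keeping only the $i$th component
in the density of $x_i$ thus gives $f(x_i|\mu,\sigma,\omega)\ge C/t$, with
$C=2\phi(8)/9$. Therefore
$$
M_3(-1,0,1)\ge 2\int_0^{1/2}4t^2\,(C/t)^3\,\dd t=\infty\,.
$$
\end{example}

\citet{fernandez:steel} pointed out that such null sets matter for recorded
data, and proposed replacing each observation by the set of values that round
to it. Lemma~\ref{lem:area} applies directly to this kind of data, and leaves
no exceptional null set.

\begin{corollary}\label{cor:round}
Under the assumptions of Theorem~\ref{th:proper}, suppose that each $x_j$ is
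only known to lie in an interval $I_j$ of positive length. If $I_1$ and $I_2$
are bounded and at a positive distance from each other, the posterior is proper.
\end{corollary}

\section{Conclusion}\label{sec:con}

We have derived the theorem of \citet{klr} from the area of a rectangle, one
side of which is set by an observation and the other by a spacing. This
explains why two observations suffice whatever the number of components. It
also isolates the role of assumption (a), which is to give the standardised
sample a probability distribution free of $(\mu,\sigma)$. By
Example~\ref{ex:three}, propriety at a prescribed sample of three or more
exact observations requires in general further assumptions on the prior of the
component parameters, a question we have not addressed.

\appendix
\section*{Supplementary material}

\section{Proof of Lemma \ref{lem:area}}

Draw $\omega$ from $\nu$, then $Z_1,\ldots,Z_n$ independently from the density
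$g_\omega$, so that $Z_1\ne Z_2$ almost surely. The term in braces in
\eqref{eq:marg} is the density of $\mu+\sigma\bZ=(\mu+\sigma Z_j)_{j\le n}$.
By Tonelli's theorem,
$$
\int_{A_r}M_n(\bx)\,\dd\bx
=\BE\int_0^\infty\!\!\int_\BR \mathbf{1}\{\mu+\sigma\bZ\in A_r\}\,
\dd\mu\,\frac{\dd\sigma}{\sigma}\,.
$$
The indicator equals one exactly when
$$
|\mu+\sigma Z_1|\le r\qquad\text{and}\qquad
\big|\log\sigma+\log|Z_2-Z_1|\big|\le\log r\,.
$$
Integrating over $\mu$ and then over $\log\sigma$ gives $2r\times2\log r$.
\hfill$\square$

\section{Proof of Theorem \ref{th:proper}}

(i) By Lemma~\ref{lem:area}, $M_n$ is finite almost everywhere on each of
$A_2,A_3,\ldots$, and these sets cover $\BR^n$ apart from the hyperplane
$x_1=x_2$.

\medskip\noindent
(ii) Propriety does not depend on the units of measurement: for $a\in\BR$ and
$b>0$, replacing $(\mu,\sigma)$ with $(a+b\mu,b\sigma)$ in \eqref{eq:marg} gives
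$$M_2(a+bx_1,a+bx_2)=M_2(x_1,x_2)/b\,.$$
Given $x_1\ne x_2$, the points $(a+bx_1,a+bx_2)$ fill an open half-plane. By
(i), $M_2$ is finite at one of them, hence at $(x_1,x_2)$. For $n\ge3$, each
factor $f(x_j|\mu,\sigma,\omega)$ integrates to one, so that
$$\int M_n(\bx)\,\dd x_3\cdots\dd x_n=M_2(x_1,x_2)<\infty\,,$$
and $M_n(\bx)$ is finite for almost every $(x_3,\ldots,x_n)$. (This last line
is the updating step of \citealp{klr}.)
\hfill$\square$

\section{Proof of Corollaries \ref{cor:any} and \ref{cor:round}}

In Corollary~\ref{cor:any}, $g_\omega$ is still a positive probability
density, and the two proofs above apply unchanged. In
Corollary~\ref{cor:round}, the likelihood is
$\prod_j\int_{I_j}f(x|\mu,\sigma,\omega)\,\dd x$. The normalising constant of
the posterior is thus the integral of $M_n$ over $I_1\times\cdots\times I_n$.
It is positive because $M_n>0$, and finite because this product of intervals
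lies in $A_r$ for $r$ large enough.
\hfill$\square$

\end{document}
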